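# Federated Learning with Clients That Never Return: Optimal Rates for Friend Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that remove the bias of client dropout in federated learning (FL) rely on absent clients coming back again and again. In cross-device FL, a client often participates only once. Wang and Xu proposed to replace an absent client by an active *friend* with similar updates, but their analysis requires every pair of clients to share a constant fraction of all rounds. This paper shows that no return is needed, and determines the cost of doing without it. Suppose that the losses are smooth and nonconvex, that the population consists of $m$ hidden groups of friends whose gradients differ by at most $\sigma_F$, and that every client always has an active friend. If each client participates exactly once, in equal cohorts and in arbitrary order, the minimax gradient norm after $T$ rounds is $\tilde\Theta(\sigma_F+T^{-1/\max\{3,m-1\}})$. If each client is guaranteed $r$ participations, it is $\tilde\Theta(\sigma_F+T^{-1/\max\{2,\lfloor (m-2)/r\rfloor\}})$. The upper bounds need no similarity gap and no stationarity. The lower bounds hold for all randomized first-order algorithms.

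## 1 Introduction

An FL server cannot choose which devices are available, and the available ones need not represent the population. The usual remedies reuse an absent client's last update or increase its weight when it returns. Their error vanishes only as the number of participations per client tends to infinity. In cross-device systems, however, many clients are seen once and never again [2].

Wang and Xu [1] introduced a remedy that seems suited to such clients: an active friend speaks for the absent one. Friendship is unknown, so their algorithm FL-FDMS learns it from pairwise similarity scores. Its guarantee assumes that every two clients are active together in at least $\beta t$ of the first $t$ rounds. It also assumes that the expected scores are constant in time and separate friends from non-friends. The first assumption excludes the clients for whom a substitute matters most.

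The difficulty is that two clients can agree on every model tried so far and differ on a model reached later. By then they may have left, and the server can no longer count how many clients of each kind there were. Can FL still converge? How many participations does it need?

**Main Contributions.** (1) We prove that one participation per client suffices. Our algorithm FL-DEC reaches the error floor $O(\sigma_F)$ under friend presence, without the three assumptions above. (2) We determine the minimax rate up to a logarithmic factor for every $m\ge2$. Its exponent depends on the number of groups, and the rate does not depend on the model dimension or the number of clients. (3) We determine the rate for every number $r$ of guaranteed participations. The full-participation exponent $1/2$ is attainable exactly when $m\le 3r+1$. (4) We prove that the floor $\sigma_F$ is unavoidable. Without friends, therefore, any fixed number of participations leaves a constant error.

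## 2 Related Work

Stale-update methods [3, 4] converge when absences are short relative to the training horizon. Amplification and correction methods [5, 6, 7, 8] also rely on recurring participation. The optimal method for arbitrary computation speeds and heterogeneous data [9] waits for every client in every iteration. Tyurin [10] shows, for stochastic strongly convex problems, that global similarity does not remove the dependence on slow clients, while strong interpolation with a local PŁ condition does. Su et al. [11] need no returns, but their optimal error floor is governed by the heterogeneity of the whole population.

The closest lower bound is due to Eichner et al. [12]. When client blocks alternate, the error of a single shared model is bounded below in terms of the number of cycles, however long each cycle lasts. In their construction an absent client has no active friend. We show that friend presence removes this obstruction even for one cycle. Zhu et al. [13] model availability as a time-varying mixture of latent groups and train a network with several branches. Clustered FL [14] and ClusterFedVARP [15] use groups for personalization and variance reduction. To our knowledge, none of these works gives a vanishing error for one shared model under a bounded number of arbitrarily ordered participations.

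Several ingredients have precedents. Friendship and friend presence come from [1]. Our conflict test follows the "knows what it knows" principle [16]. Preparing for all objectives before the true one is revealed resembles reward-free exploration [17]. The census is a form of post-stratification [18]. Warm starts along mixture weights are standard in multiobjective optimization [19], and the coverage estimate for planar random walks goes back to [20]. The lower bounds use hidden directions and chains in the manner of [21].

## 3 Federated Learning with Few Participations

A server and $K$ clients seek a stationary point of
$$f(w)=\frac1K\sum_{k=1}^K F^k(w),\qquad w\in\mathbb R^d .$$
Round $t$ has three steps.

1. **Dropout.** A set $S_t$ of clients is active. It may depend on the past, but not on the server's future random choices.
2. **Query.** Each active client is queried at up to $E$ points. The points may differ between clients, and a client may compute later points from its own earlier answers. Local gradient steps are thus included.
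3. **Upload.** The client returns its gradients at these points, each with an arbitrary error of norm at most $\zeta$.

After $T$ rounds the server outputs $\hat w$. We study two dropout patterns.

**Definition 1 (Single participation).** The sets $S_1,\dots,S_T$ have equal size and partition the clients. In this case we put $r=1$.

**Definition 2 ($r$ guaranteed participations).** Every client is active at least once in any $\tau$ consecutive rounds, and $T=(r+1)\tau-1$.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla F^k$ is $L$-Lipschitz, and $F^k(0)-\inf F^k\le\Delta$.

**Assumption 2 (Bounded Dissimilarity).** For all clients $i,j$, we have $\sigma_{i,j}:=\sup_w\|\nabla F^i(w)-\nabla F^j(w)\|\le\sigma_P$.

**Definition 3 (Friendship).** Fix $\sigma_F\in[0,\sigma_P]$. Clients $i$ and $j$ are friends if $\sigma_{i,j}\le\sigma_F$. Every client is its own friend.

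**Assumption 3 (Friend Presence).** In every round, every client has an active friend.

**Assumption 4 (At Most $m$ Groups).** There are at most $m$ clients, called hubs, such that every client is a friend of a hub.

Assumptions 2 and 3 are the gradient versions of those in [1]. Assumption 4 only names a parameter, since Assumption 3 implies it with $m=\min_t|S_t|$. Friendship need not be transitive, and groups need not be separated. The server knows the numerical parameters, but not the friendships or the hubs.

Let $\mathcal E(T)$ be the infimum of the $\epsilon$ for which some algorithm achieves $\|\nabla f(\hat w)\|\le\epsilon$ with probability at least $2/3$ on every instance with $\zeta=0$. Here $K$ and $d$ are unrestricted.

**Theorem 1.** Fix $L,\Delta,\sigma_P>0$, $m\ge2$, $r\ge1$ and $E\ge\binom m2+1$. Let
$$\gamma=\begin{cases}\max\{3,\;m-1\}&\text{under single participation},\\ \max\{2,\;\lfloor (m-2)/r\rfloor\}&\text{under $r$ guaranteed participations}.\end{cases}$$
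There are $c,C>0$, depending only on the fixed parameters, such that for all large $T$ and all $\sigma_F\in[0,\sigma_P]$,
$$c\left(\sigma_F+T^{-1/\gamma}\right)\le\mathcal E(T)\le 29\sigma_F+C\,T^{-1/\gamma}\log^2T .$$

Theorem 1 follows from Theorems 2 and 3 below. Throughout, implicit constants depend only on the fixed parameters.

**Convergence Rate.** The exponent has a simple explanation. With $m$ groups there are $m-1$ unknown proportions. One group may be distinguishable only near models that are singled out by the other $m-2$ proportions. Searching for these models at resolution $\epsilon$ takes $\epsilon^{-(m-2)}$ rounds. Under single participation, the search must end before an $\epsilon$ fraction of the clients has left, which gives $T\approx\epsilon^{-(m-1)}$. With $r$ participations, the server can split the search into $r$ parts.

## 5 Friend Substitution without Common Rounds

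### 5.1 Algorithm (FL-DEC)

FL-DEC combines Discovery, Exploration and a Census. Assume $2\zeta\le\sigma_P$, fix a target $\epsilon\in(0,\sigma_P]$, and set
$$\sigma=\sigma_F+2\zeta,\qquad q=\Big\lfloor\frac{m-2}r\Big\rfloor,\qquad \kappa=\max\{2,q\},\qquad \eta=\frac{\epsilon}{4(2m+3)\sigma_P}.$$

**Discovery.** The server keeps a set $P$ of *probes*, initially empty. In each round it queries all active clients at $P$ and at most one further point $w$. A *signature* of client $k$ is any list $(s_p)_{p\in P}$ with $\|s_p-\nabla F^k(p)\|\le\zeta$. The distance between two signatures is $\max_p\|s_p-s'_p\|$, or zero if $P$ is empty. Signatures of friends are within $\sigma$ of each other.

The server also keeps a rule that sorts clients into *classes* by their signatures. Initially there is one class. It uses two operations, each taking one round.

*Refinement.* In each class, choose a maximal set of reported signatures that are pairwise more than $2\sigma$ apart. These become the current *templates*. Join two templates of the same class if they are within $7\sigma$. Assign each signature to the nearest template of its class. The new classes correspond to the connected components of the templates.

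*Substitution at $w$.* For each template $z$, choose an active client of its class whose reported signature is within $\sigma$ of $z$. Let $g_z$ be that client's reply at $w$. A *conflict* occurs if two active clients of the same class report signatures within $9\sigma$, but their replies at $w$ are more than $13\sigma$ apart. In that case, add $w$ to $P$.

**Exploration.** Call the classes at the previous census *old*, and let $\mu$ be their measured masses. Before the first census there is one old class, of mass 1. Suppose that there are now at most $q$ more classes than old classes. Put
$$B=\ln\frac1\eta,\qquad M=\Big\lceil\frac{2\pi B}\eta\Big\rceil,\qquad\delta=\frac{2\pi}M,\qquad \phi(\theta)=\frac1{1+e^{-B\cos\theta}},$$
and let $\Theta=(\delta\mathbb Z/2\pi\mathbb Z)^\kappa$.

A *hypothesis* $(\theta,\nu)$ defines a distribution $\lambda(\theta,\nu)$ on the templates in two steps.

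- The mass of each old class is divided among its subclasses by stick breaking. The first subclass takes a fraction of the mass, the second takes a fraction of the rest, and so on. At most $q$ fractions are needed in total. They are $\phi(\theta_1),\phi(\theta_2),\dots$, where $\theta\in\Theta$ and unused coordinates are ignored.
- The mass of each class is divided among its templates in proportions $\nu$ that are multiples of $1/(13m^2)$.

A *tour* for $\nu$ starts at $w=0$ and a uniformly random $\theta\in\Theta$. It repeats the following two steps $\ell=\lfloor\eta^{-2}\rfloor$ times.

1. Substitute at $w$ and form $g=\sum_z\lambda_z(\theta,\nu)g_z$. If $\|g\|>14\sigma+\epsilon/2$, move $w$ by $-\frac{\epsilon}{2L}\frac{g}{\|g\|}$ and repeat this step. Otherwise, record $w$ as the model of $(\theta,\nu)$.
2. Add independent uniform signs times $\delta$ to $\theta_1$ and $\theta_2$.

**Census.** During a given interval, the server assigns each client to a template at its first appearance. It computes the empirical distribution $\hat\pi$ of these templates.

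The timeline is divided into consecutive intervals $I_1,C_1,\dots,I_r,C_r,I_{r+1}$. Stage $j$ proceeds as follows.

1. In $I_j$, refine. If there are more than $q$ classes beyond the number of old classes, declare an *overflow* and wait for $C_j$. Otherwise, run tours for each $\nu$ until every hypothesis has a model. After a conflict, discard the models and restart this step. If $I_j$ ends before the step is finished, fail.
2. If $j\le r$, take a census in $C_j$. After an overflow, let $\mu$ be the new class masses and go to the next stage. Otherwise, let $\tilde\pi$ have the marginal $\mu$ on the old classes and the conditional distributions of $\hat\pi$ within them, chosen arbitrarily where undefined. Round the fractions and proportions of $\tilde\pi$ to the nearest hypothesis, and output its model.
3. If $j=r+1$, output any recorded model.

### 5.2 Convergence Analysis

The first lemma shows that the active clients can certify a substitute for clients who have left or have not yet arrived.

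**Lemma 1.** The following hold throughout the algorithm.

(a) A client's class does not depend on which of its signatures is used, and friends share a class. Every signature is within $3\sigma$ of its template. There are at most $m$ templates.

(b) At most $\binom m2$ conflicts occur. If there are $m$ classes, each has one template and no conflict occurs.

(c) Suppose that a substitution at $w$ has no conflict. Then $\|\nabla F^k(w)-g_z\|\le14\sigma$ whenever some signature of $k$ is assigned to $z$. Moreover, $\|g_z-g_{z'}\|\le13m\sigma$ for templates $z,z'$ of the same class.

Training each hypothesis separately would cost $\epsilon^{-2}$ rounds per hypothesis. Tours avoid this factor, because their weights are nearly a martingale and changing them hardly increases the expected loss.

**Lemma 2.** Step 1 of each stage takes $O(\eta^{-\kappa}\log^{\kappa+2}(1/\eta))$ rounds in expectation.

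**Theorem 2.** Let Assumptions 1–4 hold. Suppose that at least $(1-\eta)K$ distinct clients are active during each $C_j$, and that each $I_j$ has at least $C\eta^{-\kappa}\log^{\kappa+2}(1/\eta)$ rounds, for a sufficiently large constant $C$. Then FL-DEC makes at most $\binom m2+1$ queries per client and round, and with probability at least $2/3$,
$$\|\nabla f(\hat w)\|\le29(\sigma_F+2\zeta)+\epsilon .$$

The proofs are in Appendix A.

**Convergence Rate.** Under single participation, take $|I_1|=|I_2|=\lfloor\eta T/2\rfloor$ and let $C_1$ be the remaining rounds. Then $T\ge C'\eta^{-\kappa-1}\log^{\kappa+2}(1/\eta)$ suffices, and $\kappa+1=\gamma$. Under $r$ guaranteed participations, take $|C_j|=\tau$ and $|I_j|=\lfloor(\tau-1)/(r+1)\rfloor$. Then $T\ge C'\eta^{-\kappa}\log^{\kappa+2}(1/\eta)$ suffices, and $\kappa=\gamma$. Solving for $\epsilon$ gives the upper bound in Theorem 1.

## 6 Lower Bounds

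**Theorem 3.** Fix $L,\Delta,\sigma_P,m,r$ as in Theorem 1, and any $E\ge1$. For all large $T$, we have $\mathcal E(T)\ge c\max\{\sigma_F,T^{-1/\gamma}\}$. This remains true if clients also return exact loss values and the server knows all sets $S_t$ in advance.

The hard losses contain a sequence of *gates*. Certain groups look identical until a gate is open, and opening it requires the proportions of the preceding groups. Define
$$\psi(t)=\int_0^t\max\{0,\min\{u,1,8-u\}\}\,du,\qquad A(t)=\frac{\psi(16t-8)}7,\qquad\chi(v)=1-A(\|v\|/2).$$
The function $\psi$ is nondecreasing, takes values in $[0,7]$ and vanishes for $t\le0$. Its derivative equals $t$ on $[0,1]$ and $1$ on $[1,7]$. The function $A$ rises from $0$ at $t\le\frac12$ to $1$ at $t\ge1$. The function $\chi$ equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$.

Let $w=(x,y^1,\dots,y^{r+1})$, where $x\in\mathbb R^{rD}$, $y^j\in\mathbb R^q$ for $j\le r$, and $y^{r+1}\in\mathbb R$. Draw independent indices $J_j$, uniformly from the $j$-th block of $D$ coordinates of $x$. Put $t_j=\chi(x/R)\,x_{J_j}$. For $0<h\le\frac14$, let
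$$Q_j=2\psi(t_j-h),\qquad U_j=3h^2\chi\Big(\frac{y^j-\lambda^j}h\Big)\psi\Big(\frac{t_j}h+2\Big),\qquad H_{j,i}=A(t_{j-1})\,\psi(y^j_i+3),$$
with the convention $A(t_0)=1$. There are $\bar m=rq+2$ types of clients. Type $0$ has the loss
$$\Phi=\tfrac12\|w\|^2-\sum_{j\le r}(Q_j+U_j).$$
Type $(j,i)$ has the loss $\Phi-H_{j,i}$. We take $\lambda^j_i$ to be the fraction of clients of type $(j,i)$, so that $f=\Phi-\sum_{j,i}\lambda^j_iH_{j,i}$.

**Lemma 3.** There is a constant $R$ for which these losses satisfy Assumptions 1 and 2 with constants independent of $h$ and $D$. Moreover, $\|\nabla f(w)\|<h$ implies $|y^{r+1}-\lambda^{r+1}|<h$.

Appendix B proves Lemma 3 and then chooses populations for which $\lambda^{r+1}$ cannot be learned in time.

## 7 Conclusion

Friend substitution can replace repeated participation. A single appearance of each client suffices to reach the floor $O(\sigma_F)$, and the optimal exponent is determined by the number of groups per participation.

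The result has limits. A logarithmic gap remains, and the constants grow rapidly with $m$. FL-DEC stores many models, and we have not tested it experimentally. Gradient noise is treated as a bounded error and is not averaged out. The lower bounds concern loss and gradient queries, so richer messages or restricted model classes may allow faster rates.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

(a) We argue by induction over refinements. Enlarging $P$ does not affect the existing rule, which reads only the earlier probes.

A signature of $k$ is within $\sigma$ of the report of an active friend, who is in the same class. By maximality, that report is within $2\sigma$ of a template of the class. Hence the signature is within $3\sigma$ of its template.

It follows that signatures of two friends, including two signatures of one client, have templates within $7\sigma$. These templates lie in the same component, so the new classes are well defined and keep friends together.

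Two templates reported by friends of the same hub would lie in the same class and within $2\sigma$. This is impossible, so there are at most $m$ templates.

(b) Suppose that $i$ and $j$ conflict at $w$, and let $a$ and $b$ be hubs that are their respective friends. The exact signatures of $a$ and $b$ are within $11\sigma$. Their gradients at $w$ are more than $11\sigma$ apart, so $a\ne b$. Once $w$ is a probe, their exact signatures stay more than $11\sigma$ apart. Thus each pair of hubs accounts for at most one conflict.

Every class contains a hub and a template. If there are $m$ classes, each contains exactly one of each. All members of a class are then friends of its hub, so their replies are within $2\sigma$.

(c) The client that supplies $g_z$ exists, because an active friend of the client who reported $z$ qualifies.

Let $j$ be an active friend of $k$. Its report is within $4\sigma$ of $z$, hence within $5\sigma$ of the report of the client that supplies $g_z$. There is no conflict, so the reply of $j$ at $w$ is within $13\sigma$ of $g_z$. It is also within $\sigma$ of $\nabla F^k(w)$. This proves the first bound.

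If $z$ and $z'$ are joined, the clients that supply $g_z$ and $g_{z'}$ report signatures within $9\sigma$. Thus $\|g_z-g_{z'}\|\le13\sigma$. Summing along a path of at most $m-1$ edges proves the second bound. ∎

### A.2 Proof of Lemma 2

**Drift of the weights.** Let $u$ be $\phi$ or $1-\phi$. Then $u(\theta)=S(\pm B\cos\theta)$, where the logistic function $S$ satisfies $|S'|,|S''|\le S$. Since $B\ge1$, we have $|u'|\le Bu$ and $|u''|\le2B^2u$. Using $B\delta\le\eta\le1$, Taylor's theorem gives
$$\tfrac12\big(u(\theta+\delta)+u(\theta-\delta)\big)\le\big(1+B^2\delta^2e^{B\delta}\big)u(\theta)\le(1+3\eta^2)\,u(\theta).$$
Each $\lambda_z$ is a nonnegative constant times a product with at most one such factor per coordinate. One random step therefore multiplies it by at most $a=e^{6\eta^2}$ in conditional expectation.

**Length of a tour.** Let $F^z$ be the loss of the client who reported $z$, and put
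$$V=\sum_z\lambda_z(\theta,\nu)\,\big(F^z(w)-\inf F^z\big)\ge0 .$$
Initially $V\le\Delta$. By Lemma 1(c), $\|g-\nabla_wV\|\le14\sigma$. Hence every move of $w$ decreases $V$ by at least
$$\frac\epsilon{2L}\cdot\frac\epsilon2-\frac L2\Big(\frac\epsilon{2L}\Big)^2=\frac{\epsilon^2}{8L}.$$
Let $V_i$ be the value of $V$ at the start of repetition $i$, and let $N_i$ be the number of moves in that repetition. If the tour is interrupted, set all later values to zero. The random step is drawn after $w$ has been fixed, so
$$\mathbb E V_{i+1}\le a\Big(\mathbb EV_i-\frac{\epsilon^2}{8L}\mathbb EN_i\Big).$$
Dividing by $a^i$ and summing yields $\sum_{i\le\ell}\mathbb EN_i\le8a^\ell L\Delta/\epsilon^2\le 8e^6L\Delta/\epsilon^2$. Each repetition uses at most one further round. Conditionally on the past, a tour thus takes $O(\eta^{-2})$ rounds in expectation.

**Number of tours.** Consider the walk of a complete tour. Fix $\theta^*\in\Theta$, and let $Y$ count the visits to it. The start is uniform, so $\mathbb EY=\ell/M^\kappa$.

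A moving coordinate is back at its start after $t$ steps only if a $\mathrm{Bin}(t,\frac12)$ variable lies in an arithmetic progression with difference at least $M/2$. By unimodality, this has probability $O(t^{-1/2}+1/M)$. This is $O(t^{-1/2})$ for $1\le t\le\ell\le M^2$. The two coordinates move independently, so the strong Markov property gives
$$\mathbb E[Y\mid Y>0]\le1+\sum_{t=1}^\ell O(1/t)=O(\log\ell).$$
Hence $\Pr(Y>0)\ge\beta$, where $\beta=\Omega\big(\ell/(M^\kappa\log\ell)\big)$. The expected number of independent tours needed to visit all of $\Theta$ is at most
$$\sum_{n\ge0}\min\{1,M^\kappa(1-\beta)^n\}=O(\beta^{-1}\log M).$$
An interruption can only reduce the number of tours started.

Whether a tour is started is determined before it begins, so we may multiply the two expectation bounds. One value of $\nu$ then costs $O(M^\kappa\log^2(1/\eta))$ rounds in expectation. There are at most $(13m^2+1)^m$ values of $\nu$ and at most $\binom m2$ restarts. Since $M=O(\eta^{-1}\log(1/\eta))$, the lemma follows. ∎

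### A.3 Proof of Theorem 2

Lemma 1(b) bounds the number of queries. By Lemma 2 and Markov's inequality, no stage fails with probability at least $2/3$. Assume this event. Below, distances between distributions are in total variation.

Suppose that the output is produced in a stage $j\le r$. Assign the counted clients to templates by their reports, and the other clients by their exact signatures. Let $\pi$ be the resulting distribution of the whole population.

The census omits at most an $\eta$ fraction of the clients, so $\hat\pi$ is within $\eta$ of $\pi$. Likewise, $\mu$ is within $\eta$ of the true masses of the old classes. These masses are well defined by Lemma 1(a). Thus $\tilde\pi$ is within $2\eta$ of $\hat\pi$ and within $3\eta$ of $\pi$.

The range of $\phi$ contains $[\eta,1-\eta]$, and $|\phi'|\le B/4$. Every fraction can therefore be rounded with error at most $2\eta$. There are at most $m$ fractions, so this rounding changes $\tilde\pi$ by at most $2m\eta$. Rounding the proportions $\nu$ changes the conditional distribution in each class by at most $1/(13m)$.

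Let $\lambda$ be the resulting hypothesis, and consider the round in which its model $\hat w$ was recorded. Any two vectors $g_z$ differ by at most $\sigma_P+2\zeta\le2\sigma_P$. Within a class they differ by at most $13m\sigma$. Hence
$$\Big\|\sum_z(\pi_z-\lambda_z)g_z\Big\|\le2\sigma_P(2m+3)\eta+\sigma=\frac\epsilon2+\sigma .$$
Lemma 1(c) gives $\|\nabla f(\hat w)-\sum_z\pi_zg_z\|\le14\sigma$. The recording rule gives $\|\sum_z\lambda_zg_z\|\le14\sigma+\epsilon/2$. Adding the three bounds proves the claim.

Stage $r+1$ is reached only after $r$ overflows. The last census then had at least $1+r(q+1)\ge m$ classes, and so exactly $m$. By Lemma 1, no class can split and each has one template. Every hypothesis therefore equals $\mu$, which is within $\eta$ of $\pi$. The same three bounds apply. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 3

For $R\ge1$, the map $x\mapsto\chi(x/R)x$ and its Jacobian are Lipschitz with absolute constants. Hence every $Q_j$, $U_j$ and $H_{j,i}$ is bounded and has a bounded Lipschitz gradient, uniformly in $h$, $D$ and $R$. For $U_j$, the factor $h^2$ cancels the two derivatives. This proves the first claim.

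It also gives $\|\nabla f(w)-w\|\le R_0$ for a constant $R_0$. Take $R=R_0+2$, and suppose that $\|\nabla f(w)\|<h$. Then $\|x\|<R$, so $t_j=x_{J_j}$ near $w$.

We show that $A(t_{j-1})=1$ implies $\|y^j-\lambda^j\|<h$ and, if $j\le r$, also $A(t_j)=1$. Induction then completes the proof. Put $U_{r+1}=0$.

The function $\chi$ is radially nonincreasing, so $-\nabla_{y^j}U_j=\rho\,(y^j-\lambda^j)$ for some $\rho\ge0$. Thus
$$\frac{\partial f}{\partial y^j_i}=y^j_i-\lambda^j_i\psi'(y^j_i+3)+\rho\,(y^j_i-\lambda^j_i).$$
If some $y^j_i\notin[-2,4]$, then $\rho=0$ and this derivative has magnitude at least $1$, a contradiction. So $\nabla_{y^j}f=(1+\rho)(y^j-\lambda^j)$, and $\|y^j-\lambda^j\|<h$.

The factor $\chi$ in $U_j$ is now $1$. Each $H_{j+1,i}$ is nondecreasing in $t=t_j$, so
$$\frac{\partial f}{\partial x_{J_j}}\le t-2\psi'(t-h)-3h\,\psi'(t/h+2).\tag{1}$$
The right side is at most $t$ for $t\le-h$. It is at most $-2h$ on $[-h,3h]$, and at most $2h-t$ on $[3h,1]$. It is therefore at most $-h$ for all $t\le1$. Hence $t_j>1$ and $A(t_j)=1$. ∎

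### B.2 Censored Runs

Multiplying all losses by a small constant enforces the prescribed $L,\Delta,\sigma_P$ and changes the error by that constant. It thus suffices to exhibit a random instance on which any algorithm achieves $\|\nabla f(\hat w)\|<h$ with probability at most $0.6$. Every type will be active in every round. Assumptions 3 and 4 then hold when $\bar m\le m$.

Call $Q_j$, $U_j$ and the $H_{j+1,i}$ the *terms of gate $j$*. They are the only terms that involve $J_j$. They vanish together with their gradients unless
$$t_j>h\qquad\text{or}\qquad\|y^j-\lambda^j\|<2h .$$
In that case we say that the query *opens* gate $j$.

If $t_j>h$, then $\|x\|<2R$ and $x_{J_j}>h$. For a query independent of $J_j$, this has probability at most $4R^2/(h^2D)$. We choose $D$ last, so large that all events of this kind together have probability at most $0.05$. We call them *negligible*.

In a *censored run*, the terms of a gate are deleted from the replies until a specified round. It agrees with the real run unless one of its queries opens a gate whose terms are still deleted. In each case below, we verify two facts.

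(i) Apart from negligible events, such an opening has probability at most $0.05$.

(ii) The censored output is independent of $\lambda^{r+1}$, which is uniform on at least two values spaced at least $4h$ apart.

By Lemma 3, the real success probability is then at most $0.5+0.05+0.05=0.6$.

### B.3 Guaranteed Participations

Let $q=\lfloor(m-2)/r\rfloor$, so that $\bar m\le m$. Suppose first that $q\ge2$.

Keep one *permanent* client of each type active in every round. For each nonzero type, add a *pool* of $b$ clients, active only in rounds $\tau,2\tau,\dots,r\tau$. A uniformly random number in $\{0,\dots,b\}$ of the pool's clients have this type, and the others have type $0$. Different pools are independent. Then $K=\bar m+(\bar m-1)b$. Put $h=1/(4K)$, so that distinct values of $\lambda^j$ are at least $4h$ apart.

Censor gate $j$ through round $j\tau$. Before round $j\tau$, the pools of level $j$ appear only while the $H_{j,i}$ are deleted. The history before that round is therefore independent of $(\lambda^j,J_j)$.

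Within round $j\tau$, a client's queries may also depend on its own type. We count the queries that it would make under each of the $\bar m$ types. This gives at most $\bar mE(\bar mT+rK)$ potential queries through round $j\tau$, each independent of $(\lambda^j,J_j)$. Each of them satisfies $\|y^j-\lambda^j\|<2h$ with probability at most $(b+1)^{-q}$.

Since $K=O(b)$ and $q\ge2$, taking $b=\lceil C_1T^{1/q}\rceil$ with a large constant $C_1$ proves (i). The last pool appears only while its term $H_{r+1,1}$ is deleted, which proves (ii). Finally, $h=\Theta(T^{-1/q})$.

If $q<2$, use a single client and Theorem 2 of [21]. For every randomized algorithm and small $\epsilon$, it gives an $L$-smooth function with initial gap at most $\Delta$ on which, with probability at least $1/2$, none of the first $cL\Delta/\epsilon^2$ query points has gradient norm at most $\epsilon$. Counting the output as a query gives $\mathcal E(T)=\Omega(T^{-1/2})$.

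### B.4 Single Participation

Take $r=1$ and $q=m-2$, and fix an integer $1\le T_0\le T/2$. Each cohort contains one client of every type and one *free* client for every nonzero type. Its size is $s=2m-1$, and $K=sT$. Free clients have type $0$, with two exceptions.

- The free client for type $(1,i)$ has that type in the last $n_i$ rounds. The $n_i$ are independent and uniform on the multiples of $T_0$ in $[0,T/2]$.
- If an independent fair coin shows heads, the free client for type $(2,1)$ has that type in the first $T_0$ rounds.

Put $h=T_0/(4K)$, and censor the gate through round $T_0$. The coin affects only those rounds, and only through the deleted term $H_{2,1}$. This proves (ii).

**The case $m\ge4$.** The at most $sET_0$ queries of the first $T_0$ rounds are independent of $(\lambda^1,J_1)$. The vector $\lambda^1$ is uniform on at least $(T/2T_0)^q$ points spaced at least $4h$ apart. Apart from negligible events, the gate is opened with probability at most $sET_0(2T_0/T)^q$. Taking $T_0=\lfloor c_1T^{q/(q+1)}\rfloor$ with a small constant $c_1$ proves (i). Then $h=\Theta(T^{-1/(m-1)})$.

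**The case $m\le3$.** It suffices to treat $m=2$, so $q=0$. Let $N=\lfloor h^{-2}\rfloor$. Give $x$ now $N$ blocks of size $D$, with independent secret indices $J'_1,\dots,J'_N$. Put $u_i=\chi(x/R)x_{J'_i}$ and $t_1=u_N$. Replace $U_1$ by the chain
$$U_1=3h^2\sum_{i=1}^NA(u_{i-1}/h)\,\psi(u_i/h+2),\qquad A(u_0/h):=1 .$$
As a function of $u$, this chain has size $O(Nh^2)=O(1)$ and gradient norm $O(h\sqrt N)=O(1)$. Its Hessian is tridiagonal with bounded entries almost everywhere. The first claim of Lemma 3 therefore still holds.

Suppose that $\|\nabla f\|<h$ and $A(u_{i-1}/h)=1$. If $u_i\le h$, the derivative of $f$ in $u_i$ is at most $u_i-3h\psi'(u_i/h+2)\le-h$, a contradiction. Hence $u_i>h$ for every $i$ by induction. Inequality (1) now applies to $t_1$, and the second claim of Lemma 3 follows as before.

Take $T_0=\lfloor c_1T^{2/3}\rfloor$ with $c_1$ so small that $sET_0<N$. List the queries of the first $T_0$ rounds in order. Answer the $i$-th query with $Q_1$, $H_{2,1}$ and all chain summands after the $i$-th deleted.

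The $i$-th query is then independent of $J'_i,\dots,J'_N$. For large $D$, except with total probability $0.05$, every such query satisfies $u_l\le h/2$ for all $l\ge i$. In that case the deleted terms vanish together with their gradients, and the censored and real runs agree. Fact (ii) still holds, and $h=\Theta(T^{-1/3})$.

### B.5 The Floor

Let $\sigma_F>0$. Multiply the losses by a small constant times $\sigma_F/\sigma_P$, so that all clients are friends. Assumptions 3 and 4 then hold for any number of types. It remains to make $h$ a constant.

For guaranteed participations, use B.3 with $q=2$. Delete the $U_j$ from the permanent clients, and multiply them by $K/(K-\bar m)\le2$ in the pool clients. This preserves $f$ and keeps all gradient differences bounded. A query to a permanent client can now reveal a censored term only through a negligible event. The $O(b)$ potential queries to pool clients open a gate with probability $O(1/b)$. A large constant $b$ therefore proves (i), and (ii) is unchanged.

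For single participation, use the population of B.4 with $q=1$, the original term $U_1$, and $T_0=\lfloor T/2\rfloor$. Delete $U_1$ from the clients of the first $T_0$ rounds, and multiply it by $T/(T-T_0)\le2$ in the others. Again $f$ is unchanged. Only negligible events can reveal a censored term, and (ii) still holds.

In both cases $h$ is bounded below by a constant, so $\mathcal E(T)=\Omega(\sigma_F)$. Together with B.3 and B.4, this proves Theorem 3. ∎
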